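# Sharp thresholds for disjoint and weighted witnesses of unsatisfiability in random 3-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Feige-Kim-Ofek (FKO) witness refutes a 3-SAT formula by exhibiting many subformulas that are unsatisfiable as XORSAT. We ask how much is lost when these subformulas must be disjoint. For a random formula with $N$ variables and clause density $N^{1/3}\ll\alpha\ll(N/\ln N)^{1/2}$, we prove that the largest disjoint family has $(9/e+o(1))\alpha^3$ members, whereas optimally weighted overlapping families reach the value $(27/e+o(1))\alpha^3$. For clause size $K\ge3$, in a corresponding range of densities, the ratio is $K/(K-2)$. Under the spectral FKO criterion, disjoint witnesses therefore appear at a sharp threshold $\alpha\approx0.803\,N^{2/5}$, and weighted witnesses at $\alpha\approx0.518\,N^{2/5}$. Allowing each clause to be used a large constant number of times comes arbitrarily close to the second threshold. These results concern existence and do not give an efficient search algorithm.

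## I. Introduction

A satisfiable formula always has a short certificate, namely a solution. Whether typical unsatisfiable formulas also have short certificates is a basic problem of average-case complexity. The standard test case is random 3-SAT with $N$ variables and $M=\alpha N$ clauses.

Spectral algorithms refute such a formula in polynomial time when $\alpha$ exceeds a large multiple of $N^{1/2}$ [1]. Feige, Kim and Ofek [2] showed that short witnesses already exist when $\alpha>cN^{2/5}$, for a large unspecified constant $c$. Their witness is a family of subformulas, each unsatisfiable when its clauses are read as parity constraints. The members of the family overlap heavily: a clause may lie in $O(N^{1/5})$ of them [2,3].

Wu, Zhou, Alava, Aurell and Orponen [4] searched for such families numerically. Their focused local search lets each clause enter at most $S$ subformulas. They found that $S=2$ and $S=4$ do slightly better than the disjoint case $S=1$, and they proposed real weights on the subformulas as a further improvement. Their data cannot tell whether overlaps only help the search or whether overlapping witnesses are intrinsically stronger.

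The best bound we know for disjoint families comes from the hypergraph Moore bound. It was proved up to logarithmic factors in Refs. [5,6] and recently in its conjectured form in Refs. [7,8]. Applied repeatedly, it yields $\Omega(\alpha^3/\ln N)$ disjoint subformulas, and hence disjoint witnesses for $\alpha\gg(N\ln N)^{2/5}$. The elementary upper bound is $O(\alpha^3)$.

The question of this paper is: what exactly does disjointness cost? For $N^{1/3}\ll\alpha\ll(N/\ln N)^{1/2}$ the answer is a factor of three. We determine both the disjoint and the weighted optimum asymptotically. This removes the logarithmic gap and replaces the unspecified constant of Ref. [2] by two sharp thresholds. We also prove that the weighted optimum is approached as the constant $S$ grows.

The closest analogue we know is the packing of near-maximum cliques in a random graph. Acan and Kahn [9] bounded that packing number by a first moment over whole packings, as we do here. Griffiths and Mattos [10] matched its order by following a removal process. Our lower bound takes a different route. We plant one subformula and use a second moment estimate, refining the kind used in Ref. [2], to obtain a differential inequality for the expected packing number.

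Section II defines the packing numbers and states the results. Sections III and IV prove the upper and lower bounds, Sec. V locates the thresholds, and Sec. VI discusses what remains open.

## II. Feige-Kim-Ofek witnesses as packings

Fix $K\ge3$. A clause $a$ is an ordered $K$-tuple $\partial a$ of distinct variables with couplings $J_a^i=\pm1$. The set $\Omega$ of clauses has $2^K(N)_K$ elements, where $(N)_K$ is the falling factorial. The formula $F$ consists of $M$ independent uniform clauses. We write "whp" for "with probability tending to one", and $x\ll y$ for $x/y\to0$.

Read as XORSAT, clause $a$ demands $\prod_{i\in\partial a}J_a^i\sigma_i=1$ of the spins $\sigma_i=\pm1$. Let $E_0^{\rm xor}$ be the least possible number of violated demands. For $K=3$, a formula that is satisfiable as 3-SAT obeys [2,4]

$$E_0^{\rm xor}\le M_2^{\rm upp}\equiv\frac12N\lambda+\frac12\sum_{i=1}^N|k_i^+-k_i^-|.\tag{1}$$

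Here $k_i^\pm$ counts the occurrences of variable $i$ with coupling $\pm1$. The number $\lambda$ is the largest eigenvalue of the matrix $\mathcal M$ with zero diagonal and entries $\mathcal M_{ij}=-\frac12\sum_{a:\,i,j\in\partial a}J_a^iJ_a^j$.

An *even cover* is a nonempty subformula in which every variable occurs an even number of times. Its length is its number of clauses. It is *frustrated* if the product of all its couplings is $-1$. By linear algebra modulo 2, a subformula is unsatisfiable as XORSAT exactly when it contains a frustrated cover, so only these need be considered.

Let $\nu_S$ be the largest size of a list of frustrated covers, repetitions allowed, that uses each clause at most $S$ times. More generally, give each frustrated cover $f$ a weight $w_f\ge0$ and put $d_a=\sum_{f\ni a}w_f$. The fractional packing number $\nu^*$ is the maximum of $\sum_fw_f$ subject to all $d_a\le1$.

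Reference [4] uses the least integer $C$ such that the $C$ largest values of $d_a$ sum to at least $\sum_fw_f$. Let $C^*$ be the maximum of $C$ over all weights. Every configuration violates a clause of every frustrated cover, so

$$\nu_1\le\nu_S/S\le\nu^*\le C^*\le E_0^{\rm xor}.\tag{2}$$

For $K=3$, a *witness of multiplicity $S$* exists if $\nu_S/S>M_2^{\rm upp}$, and a *weighted witness* exists if $C^*>M_2^{\rm upp}$. Multiplicity one means a disjoint witness.

Put

$$\gamma=\frac{K-2}2,\qquad g=eN\,(K^{K/2}\alpha)^{-1/\gamma}.$$

The scale $g$ is the length at which even covers first appear. It satisfies, for every $L>0$,

$$\frac{eM}L\Bigl(\frac{KL}{eN}\Bigr)^{K/2}=\Bigl(\frac Lg\Bigr)^\gamma.\tag{3}$$

For $K=3$ we have $g=eN/(27\alpha^2)$ and $M/g=27\alpha^3/e$.

For $0<x\le1$ and $1\le s\le S$ define

$$q_s(x)=\binom{S-1}{s-1}x^{s-1}(1-x)^{S-s},\qquad H(x)=\sum_{s=1}^Sq_s(x)\ln\frac s{Sx},\qquad\phi_S=\int_0^1e^{-H(x)/\gamma}\,dx.$$

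Then $\phi_1=\int_0^1x^{1/\gamma}dx=(K-2)/K$. Since $\int_0^1q_s=1/S$, we have $\int_0^1H=S^{-1}\ln(S!\,e^S/S^S)$. Jensen's inequality and Stirling's formula give

$$\phi_S\ge(e\sqrt S)^{-1/(\gamma S)}\longrightarrow1\qquad(S\to\infty).\tag{4}$$

**Theorem 1.** *Fix $K\ge3$ and suppose $\ln N\ll g\ll N^{1/3}$. Then whp:*

1. *$\nu_1=\bigl(\frac{K-2}K+o(1)\bigr)M/g$;*
2. *both $\nu^*$ and $C^*$ equal $(1+o(1))M/g$;*
3. *$\nu_S/S\ge(\phi_S-o(1))M/g$ for each fixed $S$.*

For $K=3$ the hypothesis reads $N^{1/3}\ll\alpha\ll(N/\ln N)^{1/2}$.

**Theorem 2.** *Let $K=3$ and $\alpha=cN^{2/5}$ with $c>0$ fixed. Put*

$$c_\infty=\Bigl[\frac{e\sqrt6\,(1+\pi^{-1/2})}{54}\Bigr]^{2/5}\approx0.518,\qquad c_1=3^{2/5}c_\infty\approx0.803.$$

*Then whp:*

1. *a disjoint witness exists if $c>c_1$, and none exists if $c<c_1$;*
2. *a weighted witness exists if $c>c_\infty$, and none exists if $c<c_\infty$;*
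3. *for each fixed $S$, a witness of multiplicity $S$ exists if $c>\phi_S^{-2/5}c_\infty$.*

For example, $\phi_2=\int_0^1x^24^{1-x}dx\approx0.490$ when $K=3$, so multiplicity two suffices at $c=0.69$. Permitting a single reuse of each clause thus strictly lowers the threshold.

## III. Nonexistence of large packings

This section assumes only that $g\to\infty$. For even $n$ let $D(n)=(n-1)!!$ be the number of pairings of $n$ objects, with $D(0)=1$. Stirling's formula gives

$$(n/e)^{n/2}\le D(n)\le\sqrt2\,(n/e)^{n/2}.\tag{5}$$

Let $\Pi_L$ be the probability that $L$ given clauses form an even cover. This event requires $KL$ to be even and the $KL$ variable slots to admit a pairing with equal variables in each pair. Hence $\Pi_L\le\beta^LD(KL)N^{-KL/2}$, where $\beta=N^K/(N)_K\to1$ accounts for the distinctness of the variables in a clause. By (3), (5) and $L!\ge\sqrt2(L/e)^L$,

$$M^L\Pi_L/L!\le\bigl[\beta(L/g)^\gamma\bigr]^L.\tag{6}$$

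Disjoint sets of clauses are independent. The expected number of families of disjoint even covers with lengths $L_1\le\dots\le L_r$ and total length $n$ is therefore at most $\beta^nQ$, where

$$Q=\frac{(M)_n}{M^n}\prod_{i=1}^r(L_i/g)^{\gamma L_i}.$$

Fix $\delta>0$. We claim that whp every nonempty family of disjoint even covers satisfies

$$Q\ge e^{-\gamma\delta n}.\tag{7}$$

An integer $n$ has $e^{O(\sqrt n)}$ partitions. The expected number of families violating (7) with $n>n_0$ is thus at most $\sum_{n>n_0}e^{O(\sqrt n)}\beta^ne^{-\gamma\delta n}$. For large $N$ this is as small as we wish if $n_0$ is large. For the finitely many length sequences with $n\le n_0$, we have $Q\to0$. The claim follows.

Taking $r=1$ in (7) shows that every even cover has length at least $L_0=e^{-\delta}g$. For any weights, then, $\sum_ad_a\ge L_0\sum_fw_f$. The $\lceil M/L_0\rceil$ largest $d_a$ carry at least a fraction $1/L_0$ of their total. Consequently

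$$C^*\le\lceil e^\delta M/g\rceil.\tag{8}$$

Now take $t$ disjoint covers with lengths $L_1\le\dots\le L_t$, and list their clauses in this order. If the $k$th clause belongs to cover $i$, set

$$u_k=\frac1{L_i},\qquad\tilde u_k=\frac{e^\delta}g\Bigl(1-\frac{k-1}M\Bigr)^{1/\gamma}.$$

Thus $\sum_ku_k=t$. Inequality (7), applied to the first $r$ covers, says precisely that

$$B_r\equiv\sum_{k\le L_1+\dots+L_r}\ln(\tilde u_k/u_k)\ge0.$$

We use the classical summation by parts for logarithmic majorization. With $1/L_{t+1}=0$ and $y-1\ge\ln y$,

$$\sum_k(\tilde u_k-u_k)\ge\sum_ku_k\ln\frac{\tilde u_k}{u_k}=\sum_{r=1}^t\Bigl(\frac1{L_r}-\frac1{L_{r+1}}\Bigr)B_r\ge0.$$

It follows that

$$\nu_1\le\frac{e^\delta}g\sum_{j=1}^M(j/M)^{1/\gamma}\le\frac{e^\delta}g\Bigl(1+\frac{K-2}KM\Bigr).\tag{9}$$

Since $\delta$ is arbitrary, (8) and (9) give the upper bounds in Theorem 1.

## IV. Existence of large packings

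We now assume $\ln N\ll g\ll N^{1/3}$, fix $S$, and prove part 3 of Theorem 1. The lower bound in part 1 is the case $S=1$. The lower bound in part 2 follows from (2) and (4) by letting $S$ grow.

### A. Clauses with capacities

Give each clause a *capacity* $s\in\{1,\dots,S\}$. Let $\nu$ be the largest size of a list of frustrated covers in which no clause is used more often than its capacity.

For positive numbers $\mu=(\mu_1,\dots,\mu_S)$, define a random formula $F_\mu$ as follows. For each $z=(a,s)\in\Omega\times\{1,\dots,S\}$ it contains $n_z$ copies of clause $a$ with capacity $s$. The $n_z$ are independent Poisson variables with means $p_z=\mu_sM/|\Omega|$. Different copies count as different clauses.

For a function $h$ of the formula write $\nabla_zh=h(F_\mu+z)-h(F_\mu)$. We use three standard facts about Poisson variables [11], valid for $h$ of polynomial growth:

$$\mathbb E[n_zh]=p_z\,\mathbb E\,h(F_\mu+z),\qquad\frac{\partial\,\mathbb Eh}{\partial p_z}=\mathbb E\nabla_zh,\qquad\operatorname{Var}h\le\sum_zp_z\,\mathbb E(\nabla_zh)^2.\tag{10}$$

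Deleting a clause destroys at most $S$ members of a list, so $0\le\nabla_z\nu\le S$. Define

$$v(\mu)=\frac gM\,\mathbb E\,\nu(F_\mu),\qquad\partial_sv=\frac{\partial v}{\partial\mu_s},\qquad\Gamma=\sum_{s=1}^S\partial_sv,$$

and put $\partial_0v=0$. By (10), $\partial_sv/g$ is the average of $\mathbb E\nabla_z\nu$ over all $z$ of capacity $s$. In particular $\partial_sv\ge0$.

We always take $\sum_s\mu_s\le2$. Since $(\nabla_z\nu)^2\le S\,\nabla_z\nu\le S^2$,

$$\operatorname{Var}\nu\le2S\,\Gamma M/g\qquad\text{and}\qquad\operatorname{Var}\nu\le2S^2M.\tag{11}$$

We also need that $v$ is bounded. By (6), the expected number of even covers of length $L$ in $F_\mu$ is at most $[2\beta(L/g)^\gamma]^L$. The sum of these bounds over $L\le8^{-1/\gamma}g$ is at most one for large $N$. Each such short cover occurs at most $S$ times in a list, and the longer covers contribute at most $8^{1/\gamma}S|F_\mu|/g$. Hence

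$$0\le v(\mu)\le v_{\max},\tag{12}$$

where $v_{\max}$ depends only on $K$ and $S$.

### B. Planting one cover

For even $L$, a pairing of the $KL$ slots of $L$ labelled vertices defines a $K$-regular multigraph. For a vertex set $U$, let $b(U)$ be the number of edges leaving $U$. We use two theorems of Bollobás about a uniform pairing as $L\to\infty$.

- For each fixed $R\ge2$, the probability of having no cycle of length at most $R$ tends to a positive constant [12]. Loops and double edges count as cycles.
- There is $\kappa=\kappa(K)>0$ such that, conditioned on the graph being simple, whp $b(U)\ge\kappa|U|$ for all $|U|\le L/2$ [13].

Fix $R\ge2$ with $\kappa R\ge2K-2$. Call a pairing a *template* if it has both properties. For large $L$, templates form a fraction of all pairings that is bounded away from zero.

Given nonnegative integers $\ell_0,\dots,\ell_S$ with sum $L$, construct a random set $\mathcal P$ of clauses by the following independent choices.

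1. Choose a uniform template.
2. Assign distinct variables to its edges uniformly. Each vertex becomes a clause.
3. Choose the $KL$ couplings uniformly subject to their product being $-1$.
4. Assign capacities uniformly so that exactly $\ell_s$ clauses have capacity $s$, and delete those of capacity zero.

The clauses are distinct because the template is simple, and each is uniform on $\Omega$. If $\ell_0=0$, then $\mathcal P$ is a frustrated cover. The next statement says that, on average, adding $\mathcal P$ helps the packing only as much as adding unrelated clauses does.

**Lemma.** *Fix $\varepsilon,\delta\in(0,1)$ and $A_0\ge1$. Suppose that all $\mu_s\ge\varepsilon$, that $\sum_s\mu_s\le2$, that $g\le L\le A_0g$, and that one of the following holds:*

*(a) $\ell_0=0$ and $\displaystyle\gamma\ln\frac Lg\ge\gamma\delta+\sum_{s=1}^S\frac{\ell_s}L\ln\frac{\ell_s}{L\mu_s}$;*

*(b) $\ell_0\ge\delta L$.*

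*Then, for $\mathcal P$ independent of $F_\mu$ and uniformly in $\mu$ and the $\ell_s$,*

$$\mathbb E\,\nu(F_\mu+\mathcal P)-\mathbb E\,\nu(F_\mu)=\sum_{s=1}^S\frac{\ell_s}g\,\partial_sv+o(1+\Gamma).\tag{13}$$

In the proof, $A$ denotes constants that depend only on the fixed parameters and may change from line to line.

*Reduction to a second moment.* For a set $I$ of clauses with capacities, put

$$r(I)=\Pr(I\subseteq\mathcal P),\qquad p_I=\prod_{z\in I}p_z,\qquad\xi_I=\prod_{z\in I}(n_z/p_z-1).$$

The $\xi_I$ are orthogonal, and $\mathbb E\xi_I^2=1/p_I$. The first identity in (10) gives $\mathbb E\,\nu(F_\mu+\mathcal P)=\mathbb E[W\nu(F_\mu)]$, where

$$W=\mathbb E_{\mathcal P}\prod_{z\in\mathcal P}\frac{n_z}{p_z}=\sum_Ir(I)\,\xi_I.$$

The empty set contributes $\mathbb E\nu$. A singleton $z$ of capacity $s$ contributes $(\ell_s/|\Omega|)\,\mathbb E\nabla_z\nu$, and these terms add up to the sum in (13). The remaining part of $W$ has mean zero and variance

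$$\Delta=\sum_{|I|\ge2}\frac{r(I)^2}{p_I}=\mathbb E_{\mathcal P}\sum_{I\subseteq\mathcal P,\ |I|\ge2}\frac{r(I)}{p_I}.\tag{14}$$

By the Cauchy-Schwarz inequality and (11), it contributes at most $(2S\Gamma\Delta M/g)^{1/2}$ in absolute value.

Put $\rho=\sqrt{L/N}$. By (3), both $L/M$ and $g/M$ are within constant factors of $\rho^K$. It therefore suffices to prove

$$\Delta=o(\rho^K).\tag{15}$$

*The weight of a subset.* Fix an outcome of $\mathcal P$, and identify $I\subseteq\mathcal P$ with its vertex set $U$ in the template. Suppose $U$ has $j$ vertices, of which $j_s$ have capacity $s$. Let it have $i$ internal edges and $b=b(U)$ boundary edges, so that $Kj=2i+b$.

For a fresh copy of $\mathcal P$ to contain $I$, there are $(L)_j$ choices of the vertices that carry $I$. Each choice imposes four requirements.

- The template contains $i$ specified pairs. This has probability at most $A\,D(KL-2i)/D(KL)$.
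- A total of $i+b$ edges receive specified variables. This has probability at most $1/(N)_{i+b}\le2N^{-i-b}$, because $L^2\ll N$.
- The couplings match. This has probability at most $2^{1-Kj}$.
- The capacities match. This has probability $\prod_{s\ge1}(\ell_s)_{j_s}/(L)_j$.

Since $|\Omega|\le(2N)^K$, we obtain $r(I)/p_I\le A\,\omega(U)$, where

$$\omega(U)=N^i\,\frac{D(KL-2i)}{D(KL)}\prod_{s=1}^S\frac{(\ell_s)_{j_s}}{(\mu_sM)^{j_s}}.\tag{16}$$

The ratio $D(KL)/D(KL-2i)$ is the product of the $i$ largest factors of $D(KL)$. By (5) it is at least $D(KL)^{2i/(KL)}\ge L^i$. Therefore

$$\omega(U)\le(N/L)^i\,\bigl(L/(\varepsilon M)\bigr)^j\le A^j\rho^{b(U)}.\tag{17}$$

*Sets with at most $L/2$ vertices.* The right side of (17) is multiplicative over the connected components of $U$. Its sum over single vertices is $\Sigma_1=AL\rho^K$.

Consider a connected set of $j$ vertices with $2\le j\le L/2$. If $j\le R$, it induces a tree and has $b=(K-2)j+2\ge2K-2$. If $j>R$, it has $b\ge\kappa j\ge2K-2$. A $K$-regular graph has at most $L(eK)^j$ connected sets of size $j$. The total weight of these sets is thus at most

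$$\Sigma_2=L\sum_{j\ge2}(eKA)^j\rho^{\max(2K-2,\ \kappa j)}=O(L\rho^{2K-2}).$$

Summing over collections of components gives

$$\sum_{|U|\le L/2}A^{|U|}\rho^{b(U)}\le e^{\Sigma_1+\Sigma_2}.\tag{18}$$

Now $L\rho=(L^3/N)^{1/2}\to0$, so $\Sigma_1,\Sigma_2\to0$. After the empty set and the singletons are removed from (18), what remains is at most

$$e^{\Sigma_1+\Sigma_2}-1-\Sigma_1=O(\Sigma_2+\Sigma_1^2)=\rho^K\,O(L\rho^{K-2}+L^2\rho^K)=o(\rho^K).$$

*Sets with more than $L/2$ vertices.* We show that their total weight is smaller than every negative power of $N$. Since $\rho^K\ge N^{-K/2}$, this will prove (15).

In case (b), the complement of $U$ has between $\delta L$ and $L/2$ vertices. Hence $b(U)\ge\kappa\delta L$, and by (17) the total is at most $(2A)^L\rho^{\kappa\delta L}$. This is small enough, because $\rho\le N^{-1/3}$ and $L\to\infty$.

In case (a), let $V$ be the full vertex set. Put $u=L-j$ and $u_s=\ell_s-j_s$. Then $KL-2i=Ku+b$ and $b\le Ku$. For $u\ge1$, Eq. (16) gives

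$$\frac{\omega(U)}{\omega(V)}=\frac{D(Ku+b)}{N^{(Ku+b)/2}}\prod_s\frac{(\mu_sM)^{u_s}}{u_s!}\le\Bigl(\frac{2Ku}N\Bigr)^{(Ku+b)/2}\Bigl(\frac{2eM}u\Bigr)^u\le A^u\rho^b.$$

The last step uses $(M/u)(u/N)^{K/2}\le(M/L)\rho^K\le A$. A set and its complement have the same boundary. Applying (18) to the complements shows that the total weight is $O(\omega(V))$.

Finally, (3), (5), the bound $\ell_s!\le e\sqrt L\,(\ell_s/e)^{\ell_s}$ and hypothesis (a) give

$$\omega(V)\le(e\sqrt L)^S\Bigl[\Bigl(\frac gL\Bigr)^\gamma\exp\sum_s\frac{\ell_s}L\ln\frac{\ell_s}{L\mu_s}\Bigr]^L\le(e\sqrt L)^Se^{-\gamma\delta L}.$$

This is small enough because $L\gg\ln N$. The lemma is proved. ∎

### C. A differential inequality for the packing number

Fix $0<\varepsilon<1/(3S)$ and $0<\delta<1$. For $x\in[\varepsilon,1]$ and $\theta\in[\varepsilon,2\varepsilon]$ put

$$\mu_s=y_s(x)+\theta,\qquad y_s(x)=\binom Ssx^s(1-x)^{S-s},$$

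and write $v(x,\theta)$ for $v(\mu)$. We have $y_s'=S(q_s-q_{s+1})$ with $q_{S+1}=0$. Hence

$$\partial_xv=S\sum_{s=1}^Sq_s\,(\partial_sv-\partial_{s-1}v),\qquad\partial_\theta v=\Gamma.\tag{19}$$

The identity $q_s=sy_s/(Sx)$ shows that $H=\sum_sq_s\ln(q_s/y_s)$, where terms with $q_s=0$ vanish. Therefore

$$0\le H(x)\le\ln(1/x),\qquad\sum_sq_s\ln(q_s/\mu_s)\le H(x).$$

Choose an even $L=g\,e^{2\delta+H(x)/\gamma}+O(1)$, and choose $\ell_0=0$ and $\ell_s=q_sL+O(1)$ with sum $L$. For large $N$ the resulting cover $\mathcal P$ satisfies hypothesis (a). We may take $A_0=2e^2\varepsilon^{-1/\gamma}$, which does not depend on $\delta$.

Form a second set $\mathcal P'$ from $\mathcal P$. For each $s$, delete $\lceil\delta\ell_s\rceil$ uniformly chosen clauses of capacity $s$. Then lower every remaining capacity by one, deleting the clauses that reach zero. The set $\mathcal P'$ is again of the form constructed in Sec. IV B. Its parameters are $\ell'_S=0$, $\ell'_{s-1}=\ell_s-\lceil\delta\ell_s\rceil$ for $2\le s\le S$, and $\ell'_0\ge\delta L$. It therefore satisfies hypothesis (b).

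Any admissible list for $F_\mu+\mathcal P'$, viewed in $F_\mu+\mathcal P$, leaves at least one unit of capacity on every clause of $\mathcal P$. We can append $\mathcal P$ itself to the list, so

$$\nu(F_\mu+\mathcal P)\ge\nu(F_\mu+\mathcal P')+1.$$

Take expectations and apply the lemma to both sides. Since the $\partial_sv$ are nonnegative,

$$\frac Lg\sum_sq_s\,(\partial_sv-\partial_{s-1}v)\ge1-A_0\delta\,\Gamma-o(1+\Gamma).$$

By (19), for all large $N$ and uniformly in $x$ and $\theta$,

$$\partial_xv\ge S\,e^{-H(x)/\gamma}-A_1\delta\,(1+\partial_\theta v),\tag{20}$$

where $A_1$ depends only on $K$, $S$ and $\varepsilon$.

Integrate (20) over $x\in[\varepsilon,1]$ and average over $\theta\in[\varepsilon,2\varepsilon]$. The left side gives at most $v(1,2\varepsilon)$, because $v$ is nonnegative and nondecreasing in $\theta$. By (12), the average of $\partial_\theta v$ is at most $v_{\max}/\varepsilon$. Thus

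$$v(1,2\varepsilon)\ge S(\phi_S-\varepsilon)-A_1\delta\,(1+v_{\max}/\varepsilon).$$

Letting $N\to\infty$ and then $\delta\to0$, we obtain

$$\liminf_{N\to\infty}v(1,2\varepsilon)\ge S(\phi_S-\varepsilon).\tag{21}$$

By (11), the standard deviation of $\nu$ is $O(\sqrt M)$. This is $o(M/g)$ because $g^2\ll N\ll M$. Chebyshev's inequality turns (21) into a bound on $g\nu/M$ that holds whp.

It remains to return to $F$. Apply the result with $M'=M/(1+3S\varepsilon)$ in place of $M$. The Poisson formula then has $(1+2S\varepsilon)M'$ clauses on average. Whp it has at most $M$ clauses and can be coupled to lie inside $F$. Its capacities are all at most $S$. As $M/g$ is proportional to $M^{1+1/\gamma}$, whp

$$\nu_S(F)\ge\bigl(S(\phi_S-\varepsilon)-o(1)\bigr)(1+3S\varepsilon)^{-1-1/\gamma}\,M/g.$$

Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

## V. Witness thresholds for random 3-SAT

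Let $K=3$ and $\alpha=cN^{2/5}$. Then $g$ has order $N^{1/5}$, so Theorem 1 applies. We only need the leading term of $M_2^{\rm upp}$.

Each $k_i^+-k_i^-$ is a sum of independent symmetric variables bounded by one, with total variance $3\alpha$. The central limit theorem and uniform integrability give $\mathbb E|k_i^+-k_i^-|=(1+o(1))\sqrt{6\alpha/\pi}$. Changing one clause changes $\sum_i|k_i^+-k_i^-|$ by at most 6, so this sum has variance $O(M)$. Whp it equals $(1+o(1))N\sqrt{6\alpha/\pi}$.

For $\lambda$ we use the edge universality theorem of Brailovskaya and van Handel [14]. Let $X$ be a sum of independent centered symmetric $N\times N$ matrices of norm at most one. Let $G$ be the centered Gaussian matrix with the same covariance. Put $\eta^2=\|\mathbb EX^2\|$ and $\eta_*^2=\sup\mathbb E|\langle y,Xy'\rangle|^2$, the supremum being over unit vectors. Then, with probability at least $1-Ne^{-\tau}$,

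$$|\lambda_{\max}(X)-\mathbb E\lambda_{\max}(G)|\le A\,(\eta_*\tau^{1/2}+\eta^{2/3}\tau^{2/3}+\tau),$$

where $A$ is universal.

The matrix $\mathcal M$ is such a sum, with one term for each clause. Its entries above the diagonal are uncorrelated and have variance $3\alpha/[2(N-1)]$. Thus $\eta^2=3\alpha/2$ and $\eta_*^2=O(\alpha/N)$. Here $G$ is a Gaussian Wigner matrix with zero diagonal, so $\mathbb E\lambda_{\max}(G)=(2+o(1))\eta$. Taking $\tau=2\ln N$ gives $\lambda=(1+o(1))\sqrt{6\alpha}$ whp.

Substituting these estimates in (1), we find that whp

$$M_2^{\rm upp}=(1+o(1))\,\frac{\sqrt6}2\,(1+\pi^{-1/2})\,N\sqrt\alpha,\qquad\frac{M/g}{M_2^{\rm upp}}=(1+o(1))\Bigl(\frac c{c_\infty}\Bigr)^{5/2}.$$

The three parts of Theorem 2 now follow from the three parts of Theorem 1. ∎

## VI. Conclusion and discussions

For random 3-SAT with $N^{1/3}\ll\alpha\ll(N/\ln N)^{1/2}$, optimal weights certify asymptotically three times the XORSAT energy that the best disjoint family certifies. Reweighting, as proposed in Ref. [4], therefore gives a real gain over disjoint witnesses. It lowers the threshold density by exactly the factor $3^{2/5}$ and leaves the exponent unchanged. The constants in Theorem 2 belong to the criterion (1), and the theorem does not exclude other kinds of certificate below $c_\infty N^{2/5}$.

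The factor three has a heuristic reading. If the unused fraction $x$ of the clauses behaved like a fresh random formula, its shortest cover would have length $g/x^2$. Removing shortest covers one by one would then produce $(M/g)\int_0^1x^2dx$ covers. Theorem 1 shows that this is the true optimum, although we have not analyzed that removal process itself.

Three questions remain open. First, for fixed $S\ge2$ we have only placed $g\nu_S/(SM)$ asymptotically between $\phi_S$ and $1$. The path $y_s(x)$ in Sec. IV C was chosen for simplicity and need not be optimal. A sharp upper bound would have to handle the dependence between overlapping covers.

Second, our lower bounds require $\ln N\ll g\ll N^{1/3}$, while (8) and (9) hold whenever $g\to\infty$. At fixed $\alpha$, for instance, $C^*$ stays bounded whp as $N\to\infty$. We do not know whether the ratio $K/(K-2)$ persists at all lower densities tending to infinity.

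Third, the proof gives no efficient way to find the packings, and it does not explain the exponent $0.59$ measured for focused local search in Ref. [4]. A direct numerical comparison is also difficult: at the disjoint threshold $g\approx0.16\,N^{1/5}$, so the asymptotic regime lies far beyond the sizes simulated there.
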